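# Pivoting without Oversized Clusters: Tight Round Bounds for Message Passing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Dalvi, and Kumar showed that pivots for correlation clustering can be chosen in $O(\log n\log\Delta)$ parallel rounds, where $\Delta$ is the maximum positive degree. In this paper we show how far any other way of choosing pivots can improve on this, when nodes pass messages along positive edges and use private coins.

Suppose an algorithm outputs a clustering that some sequence of pivots could produce, and the expected size of each node's cluster is at most $\alpha\ge2$ times the size of its closed positive neighborhood. Whenever the standard bad-triangle argument proves a constant approximation ratio, the size condition holds with constant $\alpha$. We prove that such an algorithm needs $\Omega(\log\Delta/\log\alpha)$ rounds, for every $\Delta\le n$. For constant $\alpha$ and unrestricted degrees this is $\Omega(\log n)$, and it holds on graphs where a maximal independent set is known in advance.

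We also give a pivot algorithm of this kind with approximation ratio $3+\epsilon$. For fixed $\epsilon$ it uses $O(\log\Delta)$ rounds and one maximal independent set computation, which is optimal up to a constant factor.

**Keywords:** Correlation clustering; Distributed lower bounds; Expanders.

## 1. INTRODUCTION

Correlation clustering [3] groups items using only pairwise judgments. Each pair of $n$ nodes is labeled positive or negative. A partition pays one unit for every positive pair it separates and every negative pair it keeps together.

The Pivot algorithm of Ailon, Charikar, and Newman [2] repeatedly removes a uniformly random node together with its positive neighbors, and it is a 3-approximation in expectation. Chierichetti, Dalvi, and Kumar [8] observed that the choice need not be exactly uniform. Their algorithm, ParallelPivot, activates nodes with a small probability, discards adjacent active nodes, and pivots on the rest. It has ratio $3+O(\epsilon)$ and takes $O(\epsilon^{-1}\log n\log\Delta)$ rounds in MapReduce or Pregel.

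They also pointed out that two tempting alternatives, including Luby's degree-based sampling, produce poor clusterings. This raises a question about all the other ways of choosing pivots. How fast can a good one be?

Our requirement for being good is mild. An algorithm has *inflation* $\alpha$ if the cluster of every node $v$ has expected size at most $\alpha(\deg(v)+1)$, where $\deg$ counts positive neighbors. In deduplication terms, a record that resembles ten others should not expect to be merged with thousands. The analyses in [2, 8] bound a quantity that we call the *load*, and load $\lambda$ implies both approximation ratio $\lambda$ and inflation $\lambda+1$. A lower bound for inflation therefore covers every choice of pivots for which that analysis succeeds.

**Our results.** We consider algorithms that pass messages of unlimited size along positive edges and output a *pivot clustering*, that is, a possible output of Pivot.

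(i) With private coins, inflation $\alpha\ge2$ requires $\Omega(\log\Delta/\log\alpha)$ rounds, for all $\Delta\le n$ (Theorem 5). This holds even on bipartite graphs supplied with a 2-coloring. On such graphs the bound is tight for every $\alpha\ge14$ (Theorem 12).

(ii) Suppose the nodes also share coins, and a coordinator who sees the whole input broadcasts $\sqrt n$ bits. Then $\Omega(\log\Delta/\log(\alpha\log\Delta))$ rounds are still required (Theorem 6). This model includes the global maximum-degree computations of ParallelPivot.

(iii) On every graph, load $3+\epsilon$ is achievable in $O(\epsilon^{-1}\log(\Delta/\epsilon))$ rounds followed by one maximal independent set (MIS) computation (Theorem 10).

Hence, with private coins, for any constant load above 3 or constant inflation above 4, the optimal number of rounds is
$$\Theta(\log\Delta+\mathrm{MIS}(n,\Delta)),$$
where $\mathrm{MIS}(n,\Delta)$ is the round complexity of finding an MIS. The latter is at most $O(\log\Delta)+\mathrm{poly}(\log\log n)$ [13, 20]. So the factor $\log n$ in [8] can be replaced by a small additive term, while the factor $\log\Delta$ is necessary.

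Both hypotheses of the lower bound are needed. Without the inflation condition, a 2-colored graph has an immediate pivot clustering. Without the requirement of a pivot clustering, constantly many rounds suffice for ratio $3+\epsilon$ [4]. We prove no lower bound for algorithms that only guarantee a good total cost, or for MapReduce with unrestricted communication.

The lower bound uses layers of geometrically shrinking size, joined by expanders. Low inflation forces almost every pivot to take neighbors from only one adjacent layer. Expansion stops the exceptions from spreading. The pivots must then occupy alternate layers, with a parity determined at the distant ends of the graph.

## 2. RELATED WORK

Three lines of work are relevant: parallel versions of Pivot, algorithms that go beyond pivot clusterings, and distributed symmetry breaking.

Pivot can be simulated exactly by parallel randomized greedy MIS [5, 18]. Fischer and Noever [11] proved that this takes $O(\log n)$ rounds and that the bound is tight for that procedure. Their example is the closest predecessor of our lower bound, and we borrow its idea of a chain of geometrically sized layers. It concerns one algorithm, whereas we must handle arbitrary choices of pivots. Recent papers study the query depth of randomized greedy MIS [17] and its cost at individual nodes of a tree [10]. Using MapReduce communication that is not confined to edges, Cambus et al. [6] simulate Pivot in $O(\log\Delta\log\log n)$ rounds.

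Cohen-Addad et al. [9] obtained a constant ratio in constantly many rounds. Behnezhad, Charikar, Ma, and Tan [4] obtained ratio $3+\epsilon$ in $O(1/\epsilon)$ rounds by truncating Pivot and leaving some nodes as singletons. These algorithms need not output pivot clusterings. In the terminology of [4], our load is the width of the charging scheme of [2]. Much better ratios are available through the cluster LP [7, 12].

The pivots of a pivot clustering form an MIS, so MIS lower bounds apply to them. The strongest published one that we know is $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$, due to Khoury and Schild [14] and improving on [15]. Our bound reaches $\log n$ and does not depend on MIS being hard. Using expansion to contain errors is a classical idea from noisy circuits [19] and expander codes [22].

Our algorithm takes its activate-and-discard step from [8], and its halving and doubling of probabilities from Scott, Jeavons, and Xu [21] and Ghaffari [13]. Lemma 7 is a potential-function version of Ghaffari's analysis. Gradually rising probabilities appear in Afek et al. [1]. The new point is that a slowly rising cap makes the backoff nearly unbiased on every bad triangle.

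## 3. BACKGROUND

Let $G=(V,E)$ be the graph of positive pairs. All other pairs are negative. We write $\Gamma(v)$ for the neighbors of $v$, $\deg(v)$ for their number, and $C(v)$ for the cluster of $v$. Unmarked logarithms are to base 2.

**The model.** We use the LOCAL model, which is Pregel [16] with unlimited messages along the edges of $G$ and no other communication. Nodes have distinct identifiers and independent private coins. They know upper bounds $n\ge3$ on the number of nodes and $\Delta$ on the degree, with $2\le\Delta\le n$. After $r$ rounds, the output of a node depends only on the identifiers, inputs, incident edges, and coins of the nodes within distance $r$. In asymptotic statements, every algorithm is charged at least one round.

DEFINITION 3.1 (PIVOT RULE). *A pivot clustering is obtained by repeatedly choosing any remaining node as a pivot and removing it, together with its remaining neighbors, as a cluster, until no node remains. A pivot rule is an algorithm in which every node outputs the name of its pivot. A run is successful if these outputs describe a pivot clustering.*

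In the next definition and lemma, unsuccessful runs contribute zero to expectations. This only strengthens the lower bounds. Each successful run is taken together with a pivot order that produces its output.

A *bad triangle* is a set of three nodes spanning exactly two edges. It is *hit by* one of its nodes $w$ if $w$ is chosen as a pivot while all three nodes remain.

DEFINITION 3.2 (INFLATION AND LOAD). *A pivot rule has inflation $\alpha$ if $E|C(v)|\le\alpha(\deg(v)+1)$ for every input and every node $v$. It has load $\lambda$ if, for every input and every pair of nodes, the expected number of hit bad triangles containing the pair is at most $\lambda$.*

Load $\lambda$ says exactly that the hitting probabilities, divided by $\lambda$, are feasible for the dual linear program used in [2, 8]. The bounds given there are 3 for Pivot and $1+2/(1-7\epsilon)$ for ParallelPivot with $\epsilon<1/7$. The first half of the next lemma is from [2].

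LEMMA 1. *A pivot rule with load $\lambda$ has expected cost at most $\lambda$ times the optimum, and it has inflation $\lambda+1$.*

PROOF. Each disagreeing pair forms a hit bad triangle with the first pivot that removes one of its nodes. Distinct pairs give distinct triangles. Every bad triangle contains a pair on which the optimal clustering disagrees, so summing the load over those pairs proves the first claim.

Now let $u\in C(v)$ be neither $v$ nor a neighbor of $v$. The pivot $w$ of this cluster lies in $\Gamma(v)$ and hits $\{u,v,w\}$. Summing the load over the pairs $\{v,w\}$ with $w\in\Gamma(v)$ gives $E|C(v)|\le1+\deg(v)+\lambda\deg(v)$. □

## 4. LOWER BOUNDS

We first describe the instances and show what low inflation means on them. We then prove the main bound, and finally treat shared coins and aggregators.

### 4.1 Layered instances

Let $L\ge4$ be even. Let $H$ be a graph with layers $V_0,\dots,V_L$, whose edges join consecutive layers. Suppose each vertex has between 1 and $D$ neighbors in each adjacent layer. We say *vertex* for elements of $H$ and *node* for elements of the clustering instance.

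Fix an integer $K\ge2$. Replace each $x\in V_i$ by an independent set $Q_x$ of $K^{L-i}$ nodes, one of which is called the *representative* of $x$. Join $Q_x$ completely to $Q_y$ whenever $xy$ is an edge of $H$. This is the instance $G_0$. The instance $G_1$ is obtained by deleting all edges incident to layers $0$ and $L$.

In $G_b$ we disregard the isolated layers and consider only layers $b,\dots,L-b$. Such a layer $i$ is *favored* if $i\equiv b\pmod2$, and *disfavored* otherwise. Note three facts.

- Every disfavored layer lies between two favored layers.
- The middle layer $L/2$ is favored in exactly one of $G_0$ and $G_1$.
- If $L=2r+4$, then the nodes of the middle layer have identical $r$-round views in $G_0$ and $G_1$.

We allow the algorithm to know $H$ and the location of every node. In particular it knows an MIS, since the even layers form one in both instances.

Consider any sequence of pivots, and the first step that removes a node of $Q_x$. All nodes of $Q_x$ have the same neighbors, so there are two possibilities.

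- The pivot lies in $Q_x$. We say that $x$ is *selected* at this step. The other nodes of $Q_x$ become isolated and are eventually singleton pivots.
- The pivot lies in an adjacent set $Q_y$, and all of $Q_x$ joins its cluster. Then $y$ is selected at this step, and we say that $y$ *captures* $x$.

Thus $x$ is selected if and only if its representative is a pivot, and adjacent vertices are never both selected. A selected vertex is *two-sided* if it captures a vertex in each of its two adjacent layers.

LEMMA 2. *For a pivot rule with inflation $\alpha$, run on $G_0$ or $G_1$, and any vertex $y$,*
$$\Pr[\text{the run is successful and } y\text{ is two-sided}]\le D(2D+1)\alpha/K.$$

PROOF. Let $y\in V_i$ be two-sided. Then some neighbor $z\in V_{i+1}$ has its representative $v$ in a cluster containing a whole set from layer $i-1$. Hence $|C(v)|\ge K^{L-i+1}$, whereas $\deg(v)+1\le(2D+1)K^{L-i}$. By Markov's inequality, for a fixed $z$ this has probability at most $(2D+1)\alpha/K$. There are at most $D$ choices of $z$. □

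### 4.2 Analysis

If $H$ is a path, a single two-sided vertex can change the parity of the pivots. To make this unlikely through Lemma 2, we would need $K$ to grow with $L$, which loses a factor $\log\log\Delta$. We instead choose $H$ to tolerate a constant fraction of two-sided vertices in every layer. We do not optimize constants. Set $\beta=2^{-46}$.

**The expander.** The following is a standard random construction.

LEMMA 3. *Let $W>L$ be a multiple of $1/\beta$. There is a layered graph $H$ with $W$ vertices per layer and $D=32$ that has the following property. For every $j$, every set $B\subseteq V_{j-1}\cup V_{j+1}$ with $|B|\le2\beta W$ has at least $28|B|$ neighbors in $V_j$.*

PROOF. Join each two consecutive layers by 32 independent uniformly random perfect matchings, and merge parallel edges. Fix $j$ and a set $B$ of size $k$, where $1\le k\le2\beta W$. Expose the $32k$ matching edges from $B$ to $V_j$ one at a time. Each lands on a previously reached vertex with conditional probability at most $32k/(W-k)\le64k/W$.

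If $B$ has fewer than $28k$ neighbors in $V_j$, there are at least $4k$ such repeats. So the probability that some set of size $k$ fails for this $j$ is at most
$$\binom{2W}{k}\binom{32k}{4k}\Big(\frac{64k}{W}\Big)^{4k}\le\Big(2e(512e)^4\frac{k^3}{W^3}\Big)^k\le\Big(\frac kW\Big)^{2k}.$$
The last step uses $2e(512e)^4<2^{45}$ and $k/W\le2^{-45}$. The right side is at most $k^216^{1-k}/W^2$, and these terms sum to less than $2/W^2$. The total failure probability is below $2(L+1)/W^2<1$. □

**Exceptions do not spread.** The next lemma is deterministic.

LEMMA 4. *Let $H$ be as in Lemma 3. Consider a pivot clustering of $G_b$ in which every layer has at most $\beta W/4$ two-sided vertices. Then more than half of the middle layer is selected if and only if that layer is favored.*

PROOF. We first show that every disfavored layer has fewer than $\beta W$ selected vertices. Suppose not, and stop the pivot sequence at the first step at which some disfavored layer $i$ has $\beta W$ of them. Let $B_k$ be the set of vertices of layer $k$ selected so far, with $B_k=\emptyset$ for $k$ outside $[b,L-b]$.

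At least $3\beta W/4$ vertices of $B_i$ are not two-sided. So for some $j\in\{i-1,i+1\}$, at least $3\beta W/8$ vertices of $B_i$ capture nothing in $V_j$. Let $B=B_{j-1}\cup B_{j+1}$. By the choice of the stopping step, $0<|B|\le2\beta W$.

List $B$ in order of selection, and suppose $y\in B_i$ captures nothing in $V_j$. Then all its neighbors in $V_j$ were already selected or captured when $y$ was selected. They cannot have been selected, as they are adjacent to $y$. So they were captured by earlier members of $B$, and $y$ contributes no new neighbor in $V_j$.

Every other member of $B$ contributes at most 32 new neighbors. Hence the number of neighbors of $B$ in $V_j$ is at most
$$32\Big(|B|-\frac{3\beta W}{8}\Big)\le32\Big(|B|-\frac{3|B|}{16}\Big)=26|B|,$$
which contradicts Lemma 3.

If the middle layer is disfavored, we are done. If it is favored, both adjacent layers are disfavored, so fewer than $64\beta W<W/2$ of its vertices are captured. The rest are selected. □

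**The round bound.** It remains to show that two-sided vertices are rare in all layers at once. This is where we use private coins.

THEOREM 5. *Let $\alpha\ge2$ and $2\le\Delta\le n$. Suppose an $r$-round pivot rule with private coins succeeds with probability at least $2/3$ and has inflation $\alpha$. Then*
$$r\ge\frac{\log\Delta}{150\log\alpha}-3.$$
*This holds even if the rule only has to work on bipartite graphs supplied with a 2-coloring.*

PROOF. Suppose the inequality fails. Set
$$L=2r+4,\qquad W=2^{7L+104},\qquad K=\lceil2^{62}\alpha\rceil,$$
and take $H$ from Lemma 3. Since $128K\le\alpha^{71}$, each instance has at most
$$2WK^L=2^{105}(128K)^L\le\alpha^{105+71L}\le\alpha^{150(r+3)}<\Delta$$
nodes. So $G_0$ and $G_1$ are both legal inputs.

Run the rule on $G_b$. For $y\in V_i$, let $X_y=1$ if $y$ has neighbors $x\in V_{i-1}$ and $z\in V_{i+1}$ whose representatives both output a node of $Q_y$. Otherwise let $X_y=0$. On a successful run, $X_y$ indicates that $y$ is two-sided. Let $F_i=W^{-1}\sum_{y\in V_i}X_y$.

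The variable $X_y$ depends only on the coins of the sets $Q_x$ with $x$ within distance $r+1$ of $y$ in $H$. So $X_y$ and $X_{y'}$ are independent unless $y$ and $y'$ are within distance $2r+2$. As $H$ has maximum degree at most 64,
$$\mathrm{Var}(F_i)\le64^{2r+3}/W\le2^{-L-104}.$$
Let $\mathcal E$ be the event that $|F_i-E[F_i]|\le\beta/16$ for all $i$. Chebyshev's inequality gives
$$\Pr[\mathcal E]\ge1-(L+1)2^{-L-4}\ge15/16.$$

By Lemma 2 and Markov's inequality, for each $i$,
$$\Pr[\text{success and }F_i>\beta/8]\le\frac{2080\alpha/K}{\beta/8}\le\frac{2080}{8192}<\frac13.$$
So the event $F_i\le\beta/8$ has probability at least $1/3$, and it therefore intersects $\mathcal E$. It follows that $E[F_i]\le3\beta/16$. Consequently, on $\mathcal E$ we have $F_i\le\beta/4$ for all $i$.

Lemma 4 thus applies with probability at least $2/3-1/16>1/2$. Consider the event that more than half of the representatives in the middle layer name themselves as pivots. It has probability above $1/2$ in the instance where that layer is favored, and below $1/2$ in the other. But these representatives have the same views in both instances, so their outputs have the same joint distribution. This is a contradiction. □

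By Lemma 1, the theorem applies to every rule with load $\lambda\ge1$, with $\alpha=\lambda+1$.

### 4.3 Shared coins and aggregators

Pregel provides global aggregators, and ParallelPivot uses one to compute the maximum degree. To cover this, we add shared coins and a *coordinator*. The coordinator sees the graph and all coins, and broadcasts a string of $\lfloor\sqrt n\rfloor$ bits before the first round. Since it can simulate the whole execution, it can supply any sequence of aggregates of that total length.

THEOREM 6. *Let $\alpha\ge2$ and $2\le\Delta\le n$. Suppose an $r$-round pivot rule with shared coins and a coordinator succeeds with probability at least $2/3$ and has inflation $\alpha$. Then*
$$2r+5\ge\frac{\log\Delta}{2\log(73\alpha\log\Delta)}.$$

PROOF. Let $L=2r+4$ and $K=\lceil72\alpha L\rceil$. We may assume $L\le\log\Delta$, so that $40\le K\le73\alpha\log\Delta$. If the claim fails, then $40K^L\le K^{L+1}<\sqrt\Delta$.

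Let $H$ be a path with one vertex per layer. Then $G_0$ and $G_1$ each have at most $2K^L\le\sqrt\Delta/20$ nodes. Take $M=\lfloor20\sqrt n\rfloor$ independent uniform bits $b_1,\dots,b_M$, and let the input be the disjoint union of $G_{b_1},\dots,G_{b_M}$.

Within one copy, the first disfavored vertex to be selected is two-sided. Indeed, its two neighbors are never selected, and only disfavored vertices can capture them. So in a copy with no two-sided vertex, exactly the favored vertices are selected, and the output of the middle representative reveals the bit of that copy. Use this output as a guess for the bit.

By Lemma 2 with $D=1$, the probability that the run succeeds and a given copy has a two-sided vertex is at most $3\alpha L/K\le1/24$. By Markov's inequality, with probability at least $2/3-1/6=1/2$, at most $M/4$ guesses are wrong.

Now fix all coins. The views of the middle representatives do not depend on the bits, so the vector of guesses is a function of the broadcast string. There are at most $2^{\sqrt n}\le2^{M/10}$ such vectors. By Hoeffding's inequality, the probability that $(b_1,\dots,b_M)$ is within Hamming distance $M/4$ of one of them is at most $2^{M/10}e^{-M/8}$. This is below $1/2$ because $M\ge20$, a contradiction. □

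## 5. MATCHING ALGORITHMS

ParallelPivot pays a factor $\log n$ because every node waits for the global maximum degree to fall. We instead let activation probabilities rise on a fixed schedule, and let nodes in crowded neighborhoods back off. Backing off makes the choice of pivots nonuniform, and the main task is to show that this barely affects the load.

### 5.1 A slow-start pivot algorithm

Fix $\epsilon\in(0,1]$. Let $\gamma=1/\lceil10^7/\epsilon\rceil$, and define the *cap* of round $t$ by
$$P_t=\min\Big\{\frac18,\ \frac{\gamma(1+\gamma)^{t-1}}{18\Delta}\Big\}.$$
Let $t_0$ be the first $t$ with $P_t=1/8$, and let $R=t_0+\lceil6000\ln(8\Delta/\epsilon)\rceil$. Then $1/\gamma\le R=O(\epsilon^{-1}\log(\Delta/\epsilon))$. Within a round, $\Gamma(v)$ denotes the remaining neighbors of $v$.

**Algorithm 1** SlowStartPivot$(G,\epsilon)$

1. Set $\ell_v\leftarrow0$ for every node $v$.
2. For $t=1,\dots,R$, do the following at all remaining nodes $v$.
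   - Set $p_v\leftarrow P_t2^{-\ell_v}$ and $d_v\leftarrow\sum_{w\in\Gamma(v)}p_w$. Call $v$ *crowded* if $d_v>1/4$.
   - Activate $v$ independently with probability $p_v$. Active nodes with no active neighbor become pivots.
   - Every neighbor of a pivot joins its adjacent pivot of smallest identifier. Remove the resulting clusters.
   - If $v$ was crowded, set $\ell_v\leftarrow\ell_v+1$. Otherwise set $\ell_v\leftarrow\max\{\ell_v-1,0\}$.
3. Compute any MIS of the remaining graph, and use its nodes as pivots in the same way.

Ordering the pivots by iteration and then by identifier shows that the output is a pivot clustering. An iteration computes only sums and minima over neighbors, so it takes $O(1)$ communication rounds. In the analysis we call an iteration a round.

### 5.2 Analysis

**Number of rounds.** Condition on the history before round $t$, and let $v$ be a remaining node. Let $h_v$ be the probability that $v$ is removed in this round. Define
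$$s_v=\min\{d_v,1\}+\mathbf 1[\ell_v>0],\qquad\Phi_v=\ell_v+72\ln(1+d_v),\qquad Y_v=e^{\Phi_v/6000}.$$
The quantity $s_v\in[0,2]$ measures how much $v$ is obstructed from becoming a pivot. Always $Y_v\ge1$. If $s_v<1$, then $\ell_v=0$ and $d_v<1$, so $Y_v\le2$. This is the case in round 1, and in every round it gives
$$Y_v\le2+s_vY_v.\tag{1}$$
Primes denote values in the next round.

LEMMA 7. *Conditioned on the history,* $E\big[Y'_v\,\mathbf 1[v\text{ remains}]\big]\le Y_v\exp(-s_v/6000-h_v/2)$.

PROOF. Drop the subscript $v$ and put $m=\min\{d,1\}$. Let $u$ be the sum of $p_w$ over the uncrowded neighbors $w$ of $v$.

Since every $p_w\le1/8$, there is a set $A$ of uncrowded neighbors whose probabilities sum to between $\min\{u,1/8\}$ and $1/4$. For $w\in A$, the event that $w$ is the only active node of $A\cup\Gamma(w)$ has probability at least $p_w/2$. These events are disjoint, and each of them removes $v$. Hence
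$$h\ge\tfrac12\min\{u,1/8\}.$$

Suppose $v$ remains. Whether or not $v$ is crowded, $\ell'-\ell\le8m-\mathbf 1[\ell>0]$. Also $P_{t+1}\le\frac98P_t$, so
$$d'\le\tfrac98\big(2u+\tfrac12(d-u)\big).$$

If $u\le d/9$, then $d'\le3d/4$. So $\ln(1+d)$ decreases by at least $d/(4(1+d))\ge m/8$, and $\Phi'-\Phi\le-s$.

If $u>d/9$, then $h\ge m/18$ and $d'\le3d$. So $\ln(1+d)$ increases by at most $2d/(1+d)\le2m$, and
$$\Phi'-\Phi\le-s+153m\le-s+3000h.$$

In both cases $Y'\le Y\exp(-s/6000+h/2)$. The node remains with probability $1-h\le e^{-h}$, which proves the lemma. □

COROLLARY 8. *A given node remains at the start of round $t_0+j$ with probability at most $2e^{-j/6000}$.*

PROOF. By Lemma 7, $E\big[Y_v\mathbf 1[v\text{ remains}]\big]$ never increases, and it starts at no more than 2. Let $t\ge t_0$. If $s_v<1$, then $v$ itself becomes a pivot with probability at least $(1-s_v)/8$. So in all cases $s_v/6000+h_v/2\ge1/6000$, and the expectation shrinks by a factor $e^{-1/6000}$ in this round. The claim follows from $Y_v\ge1$. □

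**Load.** We now show that the three nodes of a bad triangle are almost equally likely to hit it. This plays the role of Lemma 3 of [8]. Here it can fail in individual rounds, so we prove it for the execution as a whole.

For a bad triangle $T$, let $I_t$ indicate that all of $T$ remains at the start of round $t$, and put
$$a_T=\sum_{t=1}^RP_t\,E[I_t].$$
Let $q(T,w)$ be the probability that $w$ hits $T$ during the first $R$ rounds.

LEMMA 9. *For every bad triangle $T$ and every $w\in T$, we have $(1-\epsilon/20)a_T\le q(T,w)\le a_T$.*

PROOF. To hit $T$ in round $t$, the node $w$ must be active and $I_t$ must equal 1. This gives the upper bound.

For the lower bound, let $N=\bigcup_{x\in T}\Gamma(x)$. This set contains $T$, because $T$ is connected. If $I_t=1$ and $w$ is the only active node of $N$, then $w$ hits $T$. Given a history with $I_t=1$, this has probability at least
$$P_t\Big(1-\sum_{x\in T}s_x\Big).$$
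Indeed, the bound is trivial if the sum is at least 1. Otherwise $p_w=P_t$ and $s_x=d_x$ for all $x\in T$, and a union bound applies. Since $Y_x\ge1$, we obtain
$$q(T,w)\ge a_T-\sum_{x\in T}Z_x,\qquad\text{where } Z_x=\sum_{t=1}^RP_t\,E[I_t\,s_x(t)\,Y_x(t)].\tag{2}$$

Fix $x\in T$ and let $y_t=E[I_tY_x(t)]$. Lemma 7 and the inequality $e^{-z}\le1-z/2$ for $z\in[0,1]$ give
$$E[I_t\,s_x(t)\,Y_x(t)]\le12000\,(y_t-y_{t+1}).$$
Multiply by $P_t$ and sum by parts. Using $y_1\le2$, then $P_t-P_{t-1}\le\gamma P_t$, and then (1), we get
$$\frac{Z_x}{12000}\le P_1y_1+\sum_{t=2}^R(P_t-P_{t-1})y_t\le2P_1+\gamma(2a_T+Z_x).\tag{3}$$

During the first $1/\gamma$ rounds, $P_t\le3P_1$. Since $|N|\le3\Delta$, the probability that some node of $N$ is activated in these rounds is at most $9\Delta P_1/\gamma=1/2$. Hence $a_T\ge P_1/(2\gamma)$, that is, $2P_1\le4\gamma a_T$.

As $\gamma\le1/24000$, inequality (3) now yields $Z_x\le144000\gamma a_T\le\epsilon a_T/60$. Substituting into (2) completes the proof. □

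THEOREM 10. *For every $\epsilon\in(0,1]$, Algorithm 1 is a pivot rule with private coins and load $3+\epsilon$. It takes $O(\epsilon^{-1}\log(\Delta/\epsilon))$ rounds plus one MIS computation, and it succeeds whenever that computation does.*

PROOF. Fix a pair $\{u,v\}$. For each bad triangle $T$ containing it, let $w_T$ be the third node. When $w_T$ hits $T$, it removes $u$ or $v$. So these events are disjoint, and $\sum_Tq(T,w_T)\le1$. By Lemma 9, the first $R$ rounds contribute at most
$$3\sum_Ta_T\le\frac3{1-\epsilon/20}\le3+\frac\epsilon2$$
to the load of the pair.

The pair lies in at most $2\Delta$ bad triangles. They can be hit in step 3 only if $u$ still remains, which by Corollary 8 has probability at most $\epsilon/(4\Delta)$. So step 3 contributes at most $\epsilon/2$. □

Step 3 can be implemented by continuing the loop until the graph is empty. That version never fails, so it is a $(3+\epsilon)$-approximation in expectation. By Corollary 8 it ends within $O(\epsilon^{-1}\log(\Delta/\epsilon)+\log n)$ rounds with high probability.

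More generally, let $\mathrm{MIS}(n,\Delta)$ be the optimal number of rounds for finding an MIS with probability at least $1-1/n$ in our model. It is at most $O(\log\Delta)+\mathrm{poly}(\log\log n)$ [13, 20].

COROLLARY 11. *Fix a constant load $\lambda>3$, or a constant inflation $\alpha>4$. The optimal number of rounds for a private-coin pivot rule that has this guarantee and succeeds with probability at least $1-1/n$ is $\Theta(\log\Delta+\mathrm{MIS}(n,\Delta))$.*

PROOF. The upper bound follows from Theorem 10 and Lemma 1. The lower bound follows from Theorem 5, Lemma 1, and the fact that the pivots of a successful run form an MIS. □

### 5.3 Two-colored graphs

Finally, we show that Theorem 5 has the right dependence on $\alpha$ for the class of graphs on which it is proved.

THEOREM 12. *For every $\alpha\ge14$, on bipartite graphs supplied with a 2-coloring, there is a private-coin pivot rule that never fails, has inflation $\alpha$, and takes $O(1+\log\Delta/\log\alpha)$ rounds.*

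PROOF. Let $K=\lfloor(\alpha-6)/4\rfloor\ge2$ and $p_j=\min\{1,K^j/\Delta\}$. In phase $j=0,1,\dots$, each remaining node of the first color independently becomes a pivot with probability $p_j$, and clusters are removed as in Algorithm 1. The same is then done for the second color. The graph is empty after the first phase with $p_j=1$.

Let $D_j(v)$ be the remaining degree of $v$ at the start of phase $j$, taken to be 0 if $v$ has been removed. Suppose $v$ is present and has $d$ neighbors when the opposite color is sampled in phase $j$. It survives that step with probability $(1-p_j)^d$, and then $D_{j+1}(v)\le d$. Moreover,
$$p_{j+1}\,d\,(1-p_j)^d\le K\big(1-(1-p_j)^d\big),$$
and the right side is $K$ times the probability that $v$ is removed in that step. Since $v$ is removed only once and $p_0D_0(v)\le1$,
$$E\sum_jp_jD_j(v)\le K+1.$$

Fix a pair $\{u,v\}$. As before, at most one bad triangle containing it is hit by its third node. In phase $j$, each of $u$ and $v$ becomes a pivot with conditional probability at most $p_j$, and then hits at most $D_j(u)+D_j(v)$ triangles containing the pair. The load is therefore at most $1+4(K+1)$. By Lemma 1, the inflation is at most $4K+6\le\alpha$. □

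## 6. CONCLUSIONS

We determined, up to constant factors and the cost of one MIS, how many message-passing rounds a private-coin pivot rule needs in order to have constant load or inflation. Neither a better sampling distribution nor longer messages can remove the dependence on $\log\Delta$, while the factor $\log n$ in ParallelPivot is avoidable. In this model, a faster algorithm must either leave the class of pivot clusterings or allow some nodes to land in oversized clusters.

Two questions remain. We do not know whether shared coins can actually save the factor $\log\log\Delta$ that separates Theorems 5 and 6. We also do not know whether a pivot clustering with only a constant approximation guarantee is harder to find than an MIS.
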